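# Reaching a Local Linear Stationary Point in $o(1/\delta)$ Evaluations, in Every Dimension, at Fixed Tolerance and Gradient Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graves, Whinston and Hatfield proved that successive linear programming reaches an $\varepsilon$-stationary point of a continuously differentiable non-linear program in finitely many steps. Their step count is proportional to $1/\delta$, where $\delta$ is the radius within which the linearizations can be trusted. We show that this dependence is not optimal.

Suppose that the variables lie in a box of diameter at most one, the gradients have Euclidean norm at most $G\ge\varepsilon$, and the available decrease is at most $\Delta$. A deterministic algorithm then needs only

$$O\!\left(\frac{1+\Delta/\varepsilon}{\delta}\,2^{-\kappa/1000}\right),\qquad \kappa=\frac{\varepsilon}{G}\sqrt{\log_2(1/\delta)},$$

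evaluations of the functions and their gradients. The bound is independent of the numbers of variables and constraints. No convexity or constraint qualification is assumed.

Conversely, suppose that $\delta\le1/2$, $\kappa\le1/360$ and $\Delta\le\min\{G/80,\ \varepsilon/(1600\delta)\}$. In a sufficiently large dimension, every randomized algorithm then needs $\Omega(\Delta/(\varepsilon\delta))$ evaluations.

## CONCLUSIONS AND RECOMMENDATIONS

For fixed $\varepsilon$ and $G$, the classical count can be divided by a factor that grows faster than every power of $\log(1/\delta)$. The only operation added to the local linear programs is a trial repetition of an earlier move.

The saving is smaller than every power of $1/\delta$, and it appears only when $\delta$ is exponentially small in $(G/\varepsilon)^2$. The lower bound shows that no dimension-free method can avoid this last restriction. The constants have not been optimized, and no practical gain is claimed. The exact complexity for large $\kappa$ is not determined here, and we recommend it for further study.

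## I. INTRODUCTION

The Convergence Theorem of [1, Section II] assumes only continuous first derivatives on a compact set. Uniform continuity supplies a radius $\delta$, and each step from a feasible point gains an amount of order $\varepsilon\delta$. The resulting count is of order $\Delta/(\varepsilon\delta)$. Since the hypotheses allow $\delta$ to be arbitrarily small, the factor $1/\delta$ can dominate everything else.

When the gradients are $L$-Lipschitz one may take $\delta=\min\{1,\varepsilon/L\}$, which leads to the familiar order $L\Delta/\varepsilon^2$. Bounds of this kind were obtained by Lacoste-Julien [2] for the Frank–Wolfe method and by Cartis, Gould and Toint [3] for composite and penalty functions. Facchinei et al. [4] treat general constraints without a qualification. To our knowledge, every dimension-free bound for general non-convex problems of this smoothness is at least linear in $1/\delta$.

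There is also much evidence that the classical count is optimal. Carmon et al. [5] proved a matching lower bound, and Shi and Wang [6] gave lower bounds with equality constraints. Zhou, Liu and Suzuki [7] and Ou, Paudice and Wang [8] recently obtained the classical exponent on $\mathbb R^n$ in fixed dimension, and [7] covers Hölder gradients. These results do not hold both $\varepsilon$ and the Euclidean gradient bound fixed while $\delta\to0$. The faster methods of [8–11] exploit low dimension or higher smoothness.

Our improvement comes from the gradient bound. A descent path that lowers a Lipschitz function substantially must travel far, so it cannot bend at every scale. Where it is nearly straight, repeating the previous displacement gives most of the next decrease for one evaluation. The difficulty is that such a shortcut changes the subsequent path and weakens its slope. The Halving Theorem below controls both effects.

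Several ingredients are borrowed. Repeating a displacement is the pattern move of Hooke and Jeeves [12]. Summing squared deviations from straightness over scales is familiar from Jones [13], and a related argument predicts averages of bounded sequences in Drucker [14] and Qiao and Valiant [15]. Our linear programs have the minimax form of Topkis and Veinott [16], rather than the form used in [1]. The lower bound uses a randomly embedded chain as in [5] and smoothing by infimal convolution as in [17].

## II. MATHEMATICAL DEVELOPMENT

The problem is

$$\text{subject to } g^i(y)\le0\quad(i=1,\dots,m-1),\qquad \min_{y\in E}\ g^m(y). \tag{1}$$

Here $E\subset\mathbb R^n$ is a box, scaled to have diameter at most one, and each $g^i$ is continuously differentiable near $E$. All norms are Euclidean. Write

$$\ell^i_y(z)=g^i(y)+\nabla g^i(y)\cdot(z-y),\qquad \operatorname{supg}(y)=\max\{0,g^1(y),\dots,g^{m-1}(y)\}.$$

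One *evaluation* returns all the functions and gradients at one point of $E$.

### Nature of the solution

Fix $\varepsilon>0$ and a starting point $y^0\in E$. We use three bounds, all of which exist by compactness.

**Bound 1.** $|\nabla g^i|\le G$ on $E$ for all $i$, where $G\ge\varepsilon$.

**Bound 2.** The number $\delta\in(0,1]$ satisfies

$$g^i(z)-\ell^i_y(z)\le\tfrac{\varepsilon}{2}|z-y|\qquad\text{for all } i \text{ and all } y,z\in E \text{ with } |z-y|\le\delta. \tag{2}$$

**Bound 3.** If $y^0$ is feasible, $\Delta\ge g^m(y^0)-\min_E g^m$. Otherwise $\Delta$ is at least the sum of the oscillations of $g^m$ and $\operatorname{supg}$ on $E$. The value $\Delta=2G$ always serves.

**Stationary Point.** A point $y\in E$ is *$\varepsilon$-stationary* if there are weights $\mu_1,\dots,\mu_m\ge0$ with sum one for which either of the following holds.

(a) The point $y$ is feasible, and
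$$\mu_m\nabla g^m(y)\cdot(z-y)+\sum_{i<m}\mu_i\ell^i_y(z)\ge-\varepsilon\qquad(z\in E).$$

(b) The point $y$ is infeasible, $\mu_m=0$, and
$$\sum_{i<m}\mu_i\ell^i_y(z)\ge\operatorname{supg}(y)-\varepsilon\qquad(z\in E).$$

This implies the stopping inequalities of [1], with tolerance $\varepsilon_0$ and multiplier bound $B_1$, when $\varepsilon=\varepsilon_0/(1+B_1)$. To see it, choose an index $w$ with $\mu_w>0$, taking $w=m$ if possible, and divide by $\mu_w$. Linear programming duality supplies multipliers for the bounds defining $E$. If the quotients $\mu_i/\mu_w$ with $i\ne w$ sum to more than $B_1$, we have condition 1 of [1]. Otherwise $\varepsilon/\mu_w\le\varepsilon_0$, which gives condition 3 if $w=m$ and condition 2 if $w<m$.

With this $\varepsilon$, inequality (2) is the remainder requirement (21)–(22) of [1] for $B_2=1$ and $r^i=B_3/2$. Formula (33) there gives about $2\Delta/(\varepsilon\delta)$ steps from a feasible start. This is the count to be improved.

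### Development of the algorithm

In this subsection $E$ may be any closed convex set, with projection $\Pi$. Let $F:E\to\mathbb R$ be $K$-Lipschitz, where $K\ge1$.

A *descent procedure with stretch $V$* receives an already evaluated point $x\in E$ and a request $\tau\ge0$. It either *halts*, which also ends every call that contains it, or returns an evaluated point $x'\in E$ with

$$F(x')\le F(x)-\tau,\qquad |x'-x|\le V\tau. \tag{3}$$

It has *cost $(a,b)$* if every call, including one that halts, uses at most $a\tau+b$ evaluations.

**Halving Theorem.** *Let $P$ be a descent procedure with stretch $V\ge1$ and cost $(a,b)$. Let $\theta>0$ and $W=V+\theta\le2$, and put*

$$J=\lceil(144K)^2/\theta\rceil+3.$$

*There is a descent procedure with stretch $W$ and cost $\big(a/2,\ 2^J(b+1)\big)$ which halts only when a call of $P$ halts.*

**Proof:** Put $Q_0=P$. A zero request returns its input. For $\tau>0$, define $Q_{j+1}(x,\tau)$ as follows.

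1. Compute $x_1=Q_j(x,\tau/2)$, and set
$$v_1=\frac{x_1-x}{\tau/2},\qquad e_1=W^2-|v_1|^2,\qquad \eta=\frac{e_1}{16}.$$
2. Evaluate the trial point $z=\Pi(2x_1-x)$.
3. If $F(z)\le F(x_1)-(1-\eta)\tau/2$, *accept* the trial and return $x_2=P(z,\eta\tau/2)$.
4. Otherwise *reject* it and return $x_2=Q_j(x_1,\tau/2)$.

Calls of $P$ made in step 3 are *repairs*. Calls made as $Q_0$ are *regular*.

*The stretch.* We show by induction that $Q_j$ satisfies (3) with stretch $W$. The induction hypothesis gives $0\le e_1\le4$, so $0\le\eta\le1/4$. In both branches $F(x_2)\le F(x)-\tau$.

Put $v_2=(x_2-x_1)/(\tau/2)$ and $e_2=W^2-|v_2|^2$. After a rejection, $|v_2|\le W$ by induction. After an acceptance, $|z-x_1|\le|x_1-x|$ gives $|v_2|\le|v_1|+2\eta$. Since $W-|v_1|\ge e_1/4$, we obtain

$$W-|v_2|\ge e_1/8,\qquad\text{and hence}\qquad e_2\ge e_1/8. \tag{4}$$

In both cases the vector $v=(x_2-x)/\tau=(v_1+v_2)/2$ has norm at most $W$.

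*The regular share.* Consider a completed call of $Q_j$ with request $\tau$ and displacement $\tau v$. Let $e=W^2-|v|^2$, and let $r\tau$ be the sum of the requests in its regular calls. Note that $r>0$. Define

$$c=(36K)^{-2},\qquad \varphi(t)=t+ct^2,$$

and let $\varphi_j$ be the $j$-fold iterate of $\varphi$. Each $\varphi_j$ is increasing and convex on $[0,\infty)$ and vanishes at zero. We claim that

$$e\ge\varphi_j(\theta r). \tag{5}$$

For $j=0$ we have $r=1$ and $e\ge W^2-V^2\ge\theta$. For the inductive step, the parallelogram law gives

$$e=\bar e+\tfrac14|v_1-v_2|^2,\qquad \bar e=\tfrac12(e_1+e_2). \tag{6}$$

Let $r_1$ be the regular share of the first call of $Q_j$, and let $r_2$ be that of the second if there is one.

Suppose that the trial is accepted. Then $r=r_1/2$, and convexity gives $\varphi_j(\theta r)\le e_1/2$. By (4), (6) and $e_1\le4$,

$$\varphi_{j+1}(\theta r)\le\frac{e_1}{2}+\frac{ce_1^2}{4}\le\frac{e_1}{2}+\frac{e_1}{16}\le\bar e\le e.$$

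Suppose that it is rejected. Since $F(x_2)\le F(x_1)-\tau/2$ and $x_2\in E$,

$$\frac{\eta\tau}{2}<F(z)-F(x_2)\le K|2x_1-x-x_2|=\frac{K\tau}{2}|v_1-v_2|.$$

Thus $e_1\le16K|v_1-v_2|$. Also $e_2-e_1=|v_1|^2-|v_2|^2\le4|v_1-v_2|$. Together these give $\bar e\le18K|v_1-v_2|$, so (6) yields $e\ge\varphi(\bar e)$. Here $r=(r_1+r_2)/2$, and induction and convexity give $\bar e\ge\varphi_j(\theta r)$. This proves (5).

Now put $t_i=\varphi_i(\theta r)$. By (5), $0<t_0\le\dots\le t_j\le4$. Hence

$$\frac1{t_i}-\frac1{t_{i+1}}=\frac{c}{1+ct_i}\ge\frac c2\qquad(0\le i<j).$$

Summing gives $1/(\theta r)\ge jc/2$. Since $J-3\ge16/(c\theta)$, every completed call of $Q_{J-3}$ has $r\le1/8$.

*The cost.* Consider any call of $Q_J$ with request $\tau$, completed or not. Its regular calls lie inside at most eight calls of $Q_{J-3}$, each with request $\tau/8$. At most one of those eight is interrupted by a halt. The regular requests therefore total at most $8(\tau/64)+\tau/8=\tau/4$.

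Since $\eta\le1/4$, induction on $j$ shows that the repair requests also total at most $\tau/4$. There are at most $2^J$ calls of $P$ and fewer than $2^J$ trials. Thus $Q_J$ uses at most $a\tau/2+2^J(b+1)$ evaluations. ∎

Start with a procedure of stretch $1$ and cost $(a,1)$, and apply the theorem $s$ times with $\theta=1/s$. The stretch never exceeds $2$. Each application multiplies $b$ by at most $2^{J+1}$, and $J+1\le(145K)^2s$. The resulting procedure handles a request $\tau$ with at most

$$2^{-s}a\tau+2^{(145Ks)^2} \tag{7}$$

evaluations. This bound also holds for $s=0$.

We now return to problem (1).

**Convergence Theorem.** *Under Bounds 1–3, put $\kappa=(\varepsilon/G)\sqrt{\log_2(1/\delta)}$. A deterministic algorithm, given $\varepsilon$, $G$ and $\delta$, reaches an $\varepsilon$-stationary point of (1) in at most*

$$1+\left(\frac{16\Delta}{\varepsilon}+8\right)\frac{2^{-\kappa/1000}}{\delta} \tag{8}$$

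*evaluations.*

**Proof:** The algorithm runs in cycles. A cycle starting at $y$ uses the merit function

$$\Phi(x)=\begin{cases}\max_{i<m}g^i(x)-\operatorname{supg}(y),& y\text{ infeasible},\\[2pt] \max\{g^m(x)-g^m(y),\ g^1(x),\dots,g^{m-1}(x)\},& y\text{ feasible}.\end{cases}$$

In both cases $\Phi(y)=0$. The function $F=4\Phi/\varepsilon$ is $K$-Lipschitz with $K=4G/\varepsilon$. Let $\Phi_x$ be obtained from $\Phi$ by replacing each $g^i(\cdot)$ by $\ell^i_x(\cdot)$.

*The basic procedure.* A step of size $\lambda\le\delta$ from $x$ is defined as follows.

1. If $\Phi(x)\le-\varepsilon/4$, halt with *progress*.
2. Solve the linear program $\min_{z\in E}\Phi_x(z)$, and let $z$ be a minimizer.
3. If $\Phi_x(z)\ge\Phi(x)-3\varepsilon/4$, halt with a *certificate*.
4. Otherwise move to $x'=x+\lambda(z-x)$.

In the last case $|x'-x|\le\lambda$. By (2) and the convexity of $\Phi_x$,

$$\Phi(x')\le\Phi_x(x')+\frac{\varepsilon\lambda}{2}\le\Phi(x)-\frac{\varepsilon\lambda}{4},$$

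so $F$ falls by at least $\lambda$. Splitting a request $\tau$ into $\lceil\tau/\delta\rceil$ equal steps gives a descent procedure with stretch $1$ and cost $(1/\delta,1)$.

*One cycle.* Apply the Halving Theorem $s=\lfloor\kappa/1000\rfloor$ times, and call the resulting procedure at $y$ with request $1$. A completed call has $\Phi\le-\varepsilon/4$ and counts as progress.

Put $\Lambda=\log_2(1/\delta)$. Then $(145Ks)^2\le0.34\Lambda$ and $s\le\Lambda/2$. By (7), the cycle costs at most

$$2^{\Lambda-s}+2^{0.34\Lambda}\le2\cdot2^{\Lambda-s}\le\frac4\delta\,2^{-\kappa/1000}. \tag{9}$$

The merit function never increases along accepted moves. Hence the point $x$ at which the cycle ends has $\Phi(x)\le0$.

*Cycles with an infeasible start.* If $x$ is feasible, start the next cycle there. If $x$ is infeasible and carries a certificate, then

$$\min_{z\in E}\max_{i<m}\ell^i_x(z)\ge\operatorname{supg}(x)-3\varepsilon/4.$$

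Linear programming duality gives (b), and we stop. In the remaining case $\operatorname{supg}$ has fallen by at least $\varepsilon/4$, and the next cycle starts at $x$.

*Cycles with a feasible start.* Here $x$ is feasible and $g^m(x)\le g^m(y)$. Progress lowers $g^m$ by at least $\varepsilon/4$, and the next cycle starts at $x$. A certificate is issued only when $\Phi(x)>-\varepsilon/4$, so it gives $\min_E\Phi_x\ge-\varepsilon$. Since

$$\ell^m_x(z)-g^m(y)\le\nabla g^m(x)\cdot(z-x),$$

duality gives (a), and we stop.

By Bound 3 there are at most $4\Delta/\varepsilon+2$ cycles. Together with (9) and the evaluation at $y^0$, this proves (8). ∎

The radius $\delta$ need not be known. Run the algorithm with the guesses $1,\frac12,\frac14,\dots$, and halt a run whenever a basic step fails to deliver its decrease. The cost estimates apply to halted runs, and no guess at most $\delta$ fails. The right side of (9) grows by a factor between $2^{0.999}$ and $2$ at each halving of the guess. The total is therefore at most five times (8).

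The same construction improves the dependence of gradient descent on the Lipschitz constant of the gradient.

**Corollary.** *Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient, with $|\nabla f|\le G$ and $f(y^0)-\inf f\le\Delta$. Suppose that $\varepsilon\le G$ and $M=L\Delta/\varepsilon^2\ge1$. Given these constants, one can find a point with $|\nabla f|\le\varepsilon$ in at most*

$$10\,M\,2^{-(\varepsilon/G)\sqrt{\log_2M}/1000}$$

*evaluations.*

**Proof:** Take $F=2f/\varepsilon$ and $K=2G/\varepsilon$. Halt when $|\nabla f|\le\varepsilon$. Otherwise a normalized gradient step of length $\lambda\le\varepsilon/L$ lowers $F$ by at least $\lambda$. This gives stretch $1$ and cost $(L/\varepsilon,1)$.

The request $3\Delta/\varepsilon$ cannot be completed, so the procedure must halt. Take $s=\lfloor(\varepsilon/G)\sqrt{\log_2M}/1000\rfloor$ in (7). The total is at most $1+3M2^{-s}+M^{0.09}\le5M2^{-s}$. ∎

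## III. A LARGE SCALE PROBLEM

We now show that the classical order cannot be improved when $\kappa$ is small. Symbols introduced in this section are local to it.

**Lower Bound Theorem.** *Let $\varepsilon,G,\Delta>0$ and $0<\delta\le1/2$ satisfy*

$$\kappa\le\frac1{360},\qquad \Delta\le\min\left\{\frac G{80},\ \frac{\varepsilon}{1600\,\delta}\right\},$$

*and put $T=\lfloor\Delta/(103680\,\varepsilon\delta)\rfloor$. There are a dimension $n$ and a cube $E\subset\mathbb R^n$ of diameter one with the following property. For every randomized algorithm there is a problem satisfying Bounds 1–3 on which, with probability at least $1/2$, none of the first $T$ evaluated points is $\varepsilon$-stationary. The problem has $m=1$, $y^0=0$ and an $(\varepsilon/\delta)$-Lipschitz gradient.*

### Construction of the objective

We may assume $T\ge1$. Set

$$R=\frac{G}{72\varepsilon},\qquad S=\frac1{72\delta},\qquad A=\frac{36\varepsilon}{S},\qquad \bar\rho=\max\left\{\sqrt{80T},\ \frac{80T}{R}\right\}.$$

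The hypotheses give $R\ge5\sqrt{\log_2(1/\delta)}$ and $4T\le\delta^{-2}$. With the two bounds on $\Delta$, they yield

$$R\ge5,\qquad R^2\ge\ln(4T),\qquad S\ge20\bar\rho,\qquad 40AT\le\Delta. \tag{10}$$

Let $H(\rho)=\rho^2/2$ for $0\le\rho\le R$, and $H(\rho)=R\rho-R^2/2$ for $\rho>R$. For $w\in\mathbb R^T$ and $1\le t\le T$, define $q^t(w)\in\mathbb R^T$ by

$$q^t_u=0\quad(u<t),\qquad q^t_t=(w_t+3)_+,\qquad q^t_u=(w_u-1)_+\quad(u>t).$$

Define

$$a_t(w)=40t+H(|q^t(w)|),\qquad a_{T+1}(w)=40(T+1),\qquad Z(w)=H\big(|(-\mathbf 1-w)_+|\big),$$

$$\Psi(w)=Z(w)-\min_{1\le t\le T+1}a_t(w).$$

Up to constants, $Z$ and $a_1,\dots,a_T$ are $H$ composed with the distance to a convex set. They are therefore convex, with $1$-Lipschitz gradients of norm at most $R$. In particular,

$$\nabla a_t=\min\{1,R/|q^t|\}\,q^t.$$

It follows that $\Psi$ is $2R$-Lipschitz and that $\Psi+\frac12|\cdot|^2$ is convex.

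Call $t$ *active* if it attains the minimum in the definition of $\Psi$. The elements of $-\partial\Psi(w)$ are the vectors

$$\gamma=-\nabla Z(w)+\sum_t\mu_t\nabla a_t(w), \tag{11}$$

where $\mu$ is a probability vector on the active indices. Every summand in (11) has nonnegative entries.

**Slope Lemma.** *If $T+1$ is inactive at $w$, every $\gamma$ in (11) satisfies*

$$|\gamma|\ge1/6,\qquad \gamma\cdot w\le2\bar\rho\,|\gamma|.$$

**Proof:** Put $p_u=(w_u-1)_+$ and $\rho_t=(\sum_{u\ge t}p_u^2)^{1/2}$. Then $\rho_t\le|q^t|\le\rho_t+4$. Let $t_0$ be the first active index. From $a_{t_0}\le a_{T+1}$ we get $H(|q^{t_0}|)\le40T$, so $\rho_{t_0}\le\bar\rho$.

For $u<t_0$, the entry $\gamma_u$ can be positive only when $w_u<-1$. For $u\ge t_0$, use $w_u\le p_u+1$. This gives

$$\gamma\cdot w\le|\gamma|\,(\rho_{t_0}+\sqrt T)\le2\bar\rho\,|\gamma|.$$

If some $w_u<-2$, then $|\gamma|\ge|\nabla Z(w)|\ge1$. Assume therefore that all $w_u\ge-2$. Define the nonincreasing function

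$$\omega(\rho)=1/\max\{1,\min(\rho^2,R\rho)\}.$$

Put $d_u=p_u\,\omega(\rho_u)$ for $u\ge t_0$, and $d_u=0$ otherwise. Since $\bar\rho/R\le4T$, (10) gives

$$|d|^2=\sum_{u\ge t_0}(\rho_u^2-\rho_{u+1}^2)\,\omega(\rho_u)^2\le\int_0^{\bar\rho}2\rho\,\omega(\rho)^2\,d\rho\le2+\frac{2\ln(4T)}{R^2}\le4.$$

Consider an active $t$ with $\rho_t\ge1$. We have $q^t\cdot d\ge\rho_t^2\,\omega(\rho_t)$. Since $R\ge5$, also $\min\{1,R/|q^t|\}\ge\frac12\min\{1,R/\rho_t\}$. Hence $\nabla a_t\cdot d\ge1/2$.

An active $t$ with $\rho_t<1$ has $|q^t|<5$, and so $40t\le a_t<40t+13$. There is thus at most one such index. For it, the $t$-th entry of $\nabla a_t$ is $w_t+3\ge1$. If this index exists, add the $t$-th unit vector to $d$.

The resulting vector is nonnegative, has norm at most $3$, and satisfies $\gamma\cdot d\ge1/2$. Hence $|\gamma|\ge1/6$. ∎

We smooth $\Psi$ by putting

$$\widetilde\Psi(x)=\min_w\{\Psi(w)+|w-x|^2\}.$$

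The minimand is strongly convex. Its unique minimizer $\hat x$ is characterized by

$$\hat x=x+\gamma/2,\qquad \gamma\in-\partial\Psi(\hat x). \tag{12}$$

The function $\widetilde\Psi-|\cdot|^2$ is a minimum of affine functions, so it is concave. The function

$$\widetilde\Psi(x)+|x|^2=\min_w\{\Psi(w)+\tfrac12|w|^2+\tfrac12|w-2x|^2\}$$

is convex. Consequently $\widetilde\Psi$ has a $2$-Lipschitz gradient, and $\nabla\widetilde\Psi(x)=-\gamma$.

For $1\le s\le T$, let $\pi_s$ set the coordinates after the $s$-th to zero. Put

$$\Psi_s(w)=Z(\pi_sw)-\min_{t\le s}a_t(\pi_sw),$$

and smooth it in the same way. The function $\widetilde\Psi_s$ depends only on the first $s$ coordinates.

**Chain Lemma.** *If $|x_u|\le1$ for all $u\ge s$, then $\widetilde\Psi$ and $\widetilde\Psi_s$ have the same value and gradient at $x$, and $T+1$ is inactive at $\hat x$.*

**Proof:** Let $w=x+\gamma/2$ be the minimizer defining $\widetilde\Psi_s(x)$. For $u>s$ we have $w_u=x_u\in[-1,1]$. Hence truncation changes neither the values nor the gradients of $Z,a_1,\dots,a_s$ at $w$.

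If $w_s\ge0$, then $\gamma_s\le w_s+3$, so $w_s\le1+(w_s+3)/2$. In all cases, then, $w_s\le5$. Therefore

$$a_s(w)\le40s+32<a_t(w)\qquad(t>s).$$

So $\Psi$ and $\Psi_s$ have the same value and subdifferential at $w$. By (12), $w=\hat x$, and the assertions follow. ∎

### Proof of the Lower Bound Theorem

Let $n=2^k$, and index the coordinates of $\mathbb R^n$ by $\zeta\in\mathbb Z_2^k$. The vectors

$$\chi_\xi(\zeta)=(-1)^{\xi\cdot\zeta}/\sqrt n\qquad(\xi\in\mathbb Z_2^k)$$

form an orthonormal basis. Take $E=[-1/(2\sqrt n),\,1/(2\sqrt n)]^n$. Given linearly independent $\xi_1,\dots,\xi_T$, let $U$ have rows $\chi_{\xi_1},\dots,\chi_{\xi_T}$. The objective is

$$f(y)=A\,\widetilde\Psi(SUy).$$

*The bounds.* We have $|\nabla f|\le2RAS=G$. The gradient has Lipschitz constant at most $2AS^2=\varepsilon/\delta$, which gives (2). Finally, $\widetilde\Psi(0)\le-40$ and $\widetilde\Psi\ge-40(T+1)$, so $f(0)-\min_E f\le40AT\le\Delta$.

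*Non-stationarity.* For uniform $\zeta$, the signs $(-1)^{\xi_t\cdot\zeta}$ are independent and uniform. Khintchine's inequality states that $\mathbb E|\sum_t\gamma_t\sigma_t|\ge|\gamma|/\sqrt3$ for such signs $\sigma_t$. Hence

$$\max_{z\in E}\gamma\cdot Uz\ge\frac{|\gamma|}{2\sqrt3}.$$

Suppose that $x=SUy$ satisfies the hypothesis of the Chain Lemma for some $s\le T$, and take $\gamma$ from (12). Then $\gamma\cdot x\le\gamma\cdot\hat x$. The Slope Lemma and (10) give

$$\max_{z\in E}\nabla f(y)\cdot(y-z)\ge A|\gamma|\left(\frac{S}{2\sqrt3}-2\bar\rho\right)>\frac{AS}{36}=\varepsilon.$$

Thus $y$ is not $\varepsilon$-stationary.

*Concealment.* Draw $\xi_1,\dots,\xi_T$ independently and uniformly. In an auxiliary run of the algorithm, answer the $s$-th query $y_s$ using the function $A\widetilde\Psi_s(SUy)$. This answer involves only $\xi_1,\dots,\xi_s$. Hence $y_s$ is independent of $\xi_s,\dots,\xi_T$.

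Since $|y_s|\le1/2$, Parseval's identity shows that at most $S^2/4$ indices $\xi$ satisfy $S|\chi_\xi\cdot y_s|>1$. Except with probability at most $T^2S^2/(4n)$, we therefore have

$$|(SUy_s)_u|\le1\qquad(1\le s\le u\le T). \tag{13}$$

On this event, the Chain Lemma shows by induction on $s$ that the auxiliary run coincides with the run on $f$.

Choose $k$ so large that $n\ge T^2S^2$ and the $\xi_t$ are linearly independent with probability at least $1/2$. Conditional on linear independence, (13) fails with probability at most $1/2$. Some fixed linearly independent choice therefore satisfies (13) with probability at least $1/2$ over the algorithm's randomness. For that choice, on the event (13), none of $y_1,\dots,y_T$ is $\varepsilon$-stationary. ∎

## APPENDIX A

(Nomenclature)

| Symbol | Meaning |
|---|---|
| $\varepsilon$ | stationarity tolerance |
| $G$ | Euclidean bound on the gradients |
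| $\delta$ | radius in the remainder bound (2) |
| $\Delta$ | bound on the available decrease |
| $\kappa$ | $(\varepsilon/G)\sqrt{\log_2(1/\delta)}$ |
| $\ell^i_y$ | linearization of $g^i$ at $y$ |
| $\tau$ | decrease requested from a descent procedure |
| $V,\ W$ | stretch: displacement allowed per unit of requested decrease |

## APPENDIX B

(References)

[1] Graves, G.W., Whinston, A.B., and Hatfield, G.B., *Mathematical Programming for Regional Water Quality Management*, Federal Water Quality Administration, 16110 FPX 08/70, 1970.

[2] Lacoste-Julien, S., "Convergence Rate of Frank-Wolfe for Non-Convex Objectives", arXiv:1607.00345.

[3] Cartis, C., Gould, N.I.M., and Toint, Ph.L., "On the Evaluation Complexity of Composite Function Minimization with Applications to Nonconvex Nonlinear Programming", SIAM J. Optim., Vol. 21, 2011.

[4] Facchinei, F., Kungurtsev, V., Lampariello, L., and Scutari, G., "Ghost Penalties in Nonconvex Constrained Optimization: Diminishing Stepsizes and Iteration Complexity", arXiv:1709.03384.

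[5] Carmon, Y., Duchi, J.C., Hinder, O., and Sidford, A., "Lower Bounds for Finding Stationary Points I", Math. Programming, Vol. 184, 2020.

[6] Shi, Q., and Wang, X., "Lower Bounds for Feasibility and Stationarity in First-Order Nonconvex Constrained Optimization", Optimization Online, June 2026.

[7] Zhou, H., Liu, C., and Suzuki, T., "Gradient Descent is Optimal for Nonconvex Optimization when $d\ge7$", arXiv:2612.39689.

[8] Ou, W., Paudice, A., and Wang, X., "Finding Stationary Points in Fixed Dimension: The Optimality of Gradient Descent and the Power of Randomization", arXiv:2612.42959.

[9] Bubeck, S., and Mikulincer, D., "How to Trap a Gradient Flow", arXiv:2001.02968.

[10] Hollender, A., and Zampetakis, M., "The Computational Complexity of Finding Stationary Points in Non-Convex Optimization", arXiv:2310.09157.

[11] Zhou, H., Sugiyama, M., and Suzuki, T., "Finding Stationary Points under Higher-Order Smoothness: Trapping Algorithms and First-Order Lower Bounds", arXiv:2610.02791.

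[12] Hooke, R., and Jeeves, T.A., "'Direct Search' Solution of Numerical and Statistical Problems", J. ACM, Vol. 8, 1961.

[13] Jones, P.W., "Rectifiable Sets and the Traveling Salesman Problem", Invent. Math., Vol. 102, 1990.

[14] Drucker, A., "High-Confidence Predictions under Adversarial Uncertainty", ACM Trans. Computation Theory, Vol. 5, 2013.

[15] Qiao, M., and Valiant, G., "A Theory of Selective Prediction", Conference on Learning Theory, 2019.

[16] Topkis, D.M., and Veinott, A.F., "On the Convergence of Some Feasible Direction Algorithms for Nonlinear Programming", SIAM J. Control, Vol. 5, 1967.

[17] Guzmán, C., and Nemirovski, A., "On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization", J. Complexity, Vol. 31, 2015.
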